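\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}

\title{Convergence of Federated Meta-Learning: A Short Proof via Pairwise Comparison of Edge Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated meta-learning, edge nodes train a shared model initialization and communicate only once every $T_0$ updates. Lin, Yang and Zhang proved that, for strongly convex losses, the optimality gap decays linearly up to an error governed by $T_0$ and by node dissimilarity. We give a short, self-contained proof of their theorem. It writes each meta-gradient as a common linear map plus a Lipschitz remainder, and compares the nodes directly with one another. No auxiliary trajectory or Taylor expansion is needed. The proof keeps the original rate and the full range of learning rates, and its error term is never larger: a function exponential in $T_0$ is replaced by a quadratic one. It needs the gradient bound only on a convex set containing the iterates and the minimizer, which removes an inconsistency in the original assumptions.
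\end{abstract}

\section{Introduction}

An edge device with few samples can learn a task quickly if it starts from a good initialization. Lin, Yang and Zhang \cite{lin} proposed to learn such an initialization across many edge nodes, by an algorithm they call federated meta-learning (FedML). Their main theorem \cite[Theorem 2]{lin} bounds its optimality gap in terms of the node similarity and the number $T_0$ of local updates per round.

Their proof has three parts. Two separate calculations treat the convexity and the smoothness of the meta-objective. A Taylor expansion, with estimates for averages of Hessian--gradient products, compares each local meta-gradient with the global one. Finally, a centralized trajectory is restarted in every round, and two exponentially growing recursions bound its distance to the local iterates and to their average. The last two parts are long because they compare a node with an average, and averaging commutes neither with adaptation nor with repeated local updates. This suggests a question: {\em ``Is it enough to compare one node with another?''}

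It is. Two nodes can be compared by the triangle inequality alone. Doing so costs a factor of $2$, which the theorem as stated does not allow. The factor is recovered by subtracting the same multiple of the identity from every meta-gradient. This linear part commutes with averaging, and the remainder has less than half the original Lipschitz constant.

This paper makes the following contributions.
\begin{itemize}
\item We prove \cite[Theorem 2]{lin} at full strength (Corollary~\ref{cor}) from one derivative computation, one three-term identity and one descent inequality. No result from \cite{lin} or from the optimization literature is used.
\item The same proof gives a smaller error term with explicit constants (Theorem~\ref{thm}).
\item Read literally, the assumptions of \cite{lin} cannot hold, because a strongly convex function on $\mathbb{R}^d$ has unbounded gradient. We make no use of this contradiction. We work under a weaker assumption, and verify separately that it can be met (Proposition~\ref{prop}).
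\end{itemize}

\section{Related Work}

FedML applies federated averaging \cite{mcmahan} to the MAML objective \cite{maml}. The closest earlier proof is that of \cite{lin}, which takes the centralized trajectory and the exponential error function from Wang et al. \cite{wang}. We know of no other proof of the theorem. Finn et al. \cite{finn} show that the MAML objective inherits strong convexity and smoothness. Our Lemma~\ref{lem:split} is a form of their result, with the constants of \cite[Lemma 1]{lin}. Fallah et al. \cite{fallah20} bound the dissimilarity of meta-gradients in mean square. They prove a stationarity guarantee for non-convex losses, with a meta learning rate that shrinks as $1/T_0$. In \cite{fallah21} the same authors impose the gradient bound only on a convex set, for a projected algorithm.

Several of our ingredients come from work on local SGD. Following the average of the local iterates at every step is standard; see Stich \cite{stich}. Woodworth et al. \cite{wood1,wood2} control the drift by comparing two machines and using that a gradient step is nonexpansive, a property also central to the stability analysis of Hardt et al. \cite{hardt}. That averaging commutes with local steps on a common quadratic is used in \cite{wood1}. Sadchikov et al. \cite{sad} extend this to a quadratic plus a remainder, for identical nodes. Patel et al. \cite{patel} refine the drift analysis under second-order heterogeneity.

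These works prove bounds of a different form. The theorem of \cite{lin} concerns the last iterate, allows meta learning rates up to twice the inverse smoothness constant, and depends on the weighted mean of the dissimilarities, not on their maximum or mean square. Our contribution is to combine the pairwise comparison with the cancellation of a linear part. Together they give this theorem with no loss in any constant, and they remove the need to compare local and global meta-gradients.

\section{Federated Meta-Learning}

\subsection{Problem Formulation}
Let $\mathcal{S}$ be a finite set of nodes with weights $\omega_i\geq0$ summing to one. Node $i$ has a twice continuously differentiable loss $L_i:\mathbb{R}^d\to\mathbb{R}$, and $L_w\triangleq\sum_i\omega_iL_i$. For a learning rate $\alpha>0$, define
\[
\bp_i(\bt)\triangleq\bt-\alpha\nabla L_i(\bt),\qquad G_i(\bt)\triangleq L_i(\bp_i(\bt)).
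\]
The goal is to minimize $G\triangleq\sum_i\omega_iG_i$, and $\bt^\star$ denotes a minimizer. With $A_i(\bt)\triangleq I-\alpha\nabla^2L_i(\bt)$, the chain rule gives
\begin{equation}\label{grad}
\nabla G_i(\bt)=A_i(\bt)\nabla L_i(\bp_i(\bt)).
\end{equation}
We use the Euclidean norm and its operator norm.

As in the analysis of \cite{lin}, the same $L_i$ serves for adaptation and for evaluation. The proof of Theorem~\ref{thm} is unchanged if these are separate training and testing losses, provided both families satisfy the assumptions below with the same constants.

\subsection{The FedML Algorithm}
All nodes start from $\bt_i^0=\bt^0$. Each iteration $t=0,\dots,T-1$, where $T=NT_0$, has two steps.
\begin{itemize}
\item\textbf{Local Update:} Node $i$ sets $\bt_i^{t+1}=\bt_i^t-\beta\nabla G_i(\bt_i^t)$, where $\beta>0$ is the meta learning rate.
\item\textbf{Global Aggregation:} If $T_0$ divides $t+1$, every $\bt_i^{t+1}$ is then replaced by $\sum_j\omega_j\bt_j^{t+1}$.
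\end{itemize}
Aggregation preserves the average $\bt^t\triangleq\sum_i\omega_i\bt_i^t$. Hence, for every $t$,
\begin{equation}\label{avg}
\bt^{t+1}=\bt^t-\beta\bg^t,\qquad \bg^t\triangleq\sum_i\omega_i\nabla G_i(\bt_i^t).
\end{equation}

\section{Performance Analysis}

We first state the convergence bound and then discuss its assumptions. All proofs are in the appendices.

\subsection{Convergence Analysis}
The following conditions are imposed for every $i\in\mathcal{S}$.
\begin{assumption}
$L_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}
$\nabla L_i$ is $H$-Lipschitz. Moreover,
\[
\|\nabla L_i(\bp_i(\bt))\|\leq B\quad\text{for all }\bt\in\Omega,
\]
where $\Omega$ is a convex set containing $\bt^\star$ and the iterates of all nodes.
\end{assumption}
\begin{assumption}
$\nabla^2L_i$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}
At every point of $\mathbb{R}^d$,
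\[
\|\nabla L_i-\nabla L_w\|\leq\delta_i,\qquad\|\nabla^2L_i-\nabla^2L_w\|\leq\sigma_i.
\]
\end{assumption}
The only difference from \cite{lin} is in Assumption 2. That paper requires $\|\nabla L_i\|\leq B$ everywhere, which gives our condition with $\Omega=\mathbb{R}^d$.

Throughout, we take
\begin{equation}\label{alpha}
0<\alpha\leq\frac{\mu}{2\mu H+\rho B}
\end{equation}
and use the constants of \cite{lin}:
\begin{align*}
\mu'&=\mu(1-\alpha H)^2-\alpha\rho B,\\
H'&=H(1-\alpha\mu)^2+\alpha\rho B,\\
\xi&=1-2\beta\mu'(1-\beta H'/2).
\end{align*}
By \eqref{alpha}, $\alpha H\leq\frac12$ and $H'\geq\mu'>\mu-\alpha(2\mu H+\rho B)\geq0$. Since $\mu I\preceq\nabla^2L_i\preceq HI$, we have
\begin{gather}
0\prec(1-\alpha H)I\preceq A_i\preceq(1-\alpha\mu)I,\label{A}\\
\|\nabla G_i\|\leq B'\triangleq B(1-\alpha\mu)\quad\text{on }\Omega.\label{B}
\end{gather}

\textit{A Common Linear Part of the Meta-Gradients:} Let $m=(H'+\mu')/2$ and $r=(H'-\mu')/2$ be the midpoint and the radius of the interval $[\mu',H']$.

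\begin{lem}\label{lem:split}
Under Assumptions 1--3 and \eqref{alpha}, the remainder $R_i(\bt)\triangleq\nabla G_i(\bt)-m\bt$ is $r$-Lipschitz on $\Omega$. Consequently, whenever $\bx$ and $\bx+\bu$ lie in $\Omega$,
\begin{equation}\label{quad}
\tfrac{\mu'}{2}\|\bu\|^2\leq G(\bx+\bu)-G(\bx)-\langle\nabla G(\bx),\bu\rangle\leq\tfrac{H'}{2}\|\bu\|^2.
\end{equation}
\end{lem}

Besides \eqref{quad}, this decomposition shows that local updates are nonexpansive, and that only the remainders contribute to the difference between $\bg^t$ and $\nabla G(\bt^t)$.

\textit{Dissimilarity between Two Nodes:}
\begin{lem}\label{lem:pair}
Under Assumptions 1--4 and \eqref{alpha}, the numbers $\gamma_i=\delta_i+\alpha(H\delta_i+B\sigma_i)$ satisfy
\begin{equation}\label{pair}
\|\nabla G_i(\bt)-\nabla G_j(\bt)\|\leq\gamma_i+\gamma_j
\end{equation}
for all $i,j\in\mathcal{S}$ and $\bt\in\Omega$.
\end{lem}

The two lemmas lead to the convergence bound.

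\begin{theorem}\label{thm}
Let Assumptions 1--4 and \eqref{alpha} hold, and let $0<\beta<2/H'$. Let $\gamma_i$ be any numbers satisfying \eqref{pair}, such as those of Lemma~\ref{lem:pair}, and put $\gamma=\sum_i\omega_i\gamma_i$. Then
\begin{align*}
G(\bt^T)-G(\bt^\star)\leq{}&\xi^T[G(\bt^0)-G(\bt^\star)]\\
&+\frac{B(1-\alpha\mu)}{1-\xi^{T_0}}\,\beta^2(H'-\mu')\gamma\binom{T_0}{2}.
\end{align*}
\end{theorem}

The error term vanishes for $T_0=1$. It also vanishes for every $T_0$ when $\gamma=0$ or $H'=\mu'$.

To recover the original statement, let $\delta=\sum_i\omega_i\delta_i$, $\sigma=\sum_i\omega_i\sigma_i$ and $\tau=\sum_i\omega_i\delta_i\sigma_i$. That statement contains an unspecified constant $C$, which enters through the estimate
\begin{equation}\label{old}
\|\nabla G_i-\nabla G\|\leq\delta_i+\alpha C(H\delta_i+B\sigma_i+\tau)
\end{equation}
of \cite[Theorem 1]{lin}. The derivation there leads to values $C\geq2$. We cover all of these, as well as any value for which \eqref{old} holds.

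\begin{corollary}[{Theorem 2 of \cite{lin}}]\label{cor}
Let Assumptions 1--4 hold, with $\alpha\leq\min\{\frac{\mu}{2\mu H+\rho B},\frac1\mu\}$ and $\beta<\min\{\frac1{2\mu'},\frac2{H'}\}$. Let $C\geq1$, or let $C$ be any constant for which \eqref{old} holds on $\Omega$ for all $i$. Then
\begin{align*}
G(\bt^T)-G(\bt^\star)\leq{}&\xi^T[G(\bt^0)-G(\bt^\star)]\\
&+\frac{B(1-\alpha\mu)}{1-\xi^{T_0}}h(T_0),
\end{align*}
where $h(x)=\frac{\alpha'}{\beta H'}[(1+\beta H')^x-1]-\alpha'x$ and $\alpha'=\beta[\delta+\alpha C(H\delta+B\sigma+\tau)]$.
\end{corollary}

In effect, Theorem~\ref{thm} keeps only the first nonzero term in the binomial expansion of $h(T_0)$, and multiplies it by $1-\mu'/H'$. The condition $\beta<1/(2\mu')$ is not needed.

\subsection{Discussion of the Assumptions}
Nothing in this subsection is used to prove the results above. We first check that Assumption 2 is compatible with strong convexity, with a bound $B$ that is known in advance and is independent of $T$ and $T_0$.

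\begin{proposition}\label{prop}
Let $\mu I\preceq\nabla^2L_i\preceq HI$ for all $i$, and let Assumption 3 hold. Put $b=\max_i\|\nabla L_i(\bt^0)\|$ and $B=(1+4H/\mu)b$. If $\alpha\leq\frac{\mu}{2(2\mu H+\rho B)}$ and $\beta\leq1/m$, then $G$ has a minimizer, and Assumption 2 holds with $\Omega$ the closed ball of radius $4b/\mu$ about $\bt^0$.
\end{proposition}

For example, Theorem~\ref{thm} applies to logistic regression with a common $\ell_2$ regularizer. Assumption 4 holds there because the regularizer cancels in $L_i-L_w$.

Brevity is not the only reason to prefer \eqref{pair} to \eqref{old}. In \cite{lin}, \eqref{old} is asserted under smoothness, bounded gradients and Assumption 4 alone, and in that generality it can fail for every $C$. Take three equally weighted losses on $\mathbb{R}$, namely $L_0=\sin\theta$ and $L_\pm=\sin\theta\pm\theta$. We may choose $\delta_0=0$ and all $\sigma_i=0$, so the right side of \eqref{old} is zero for node $0$. Its left side at $\theta=0$ is $\frac23\cos\alpha\,(1-\cos\alpha)>0$ for $0<\alpha<\pi/2$.

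\section{Conclusion}
The convergence theorem of Lin, Yang and Zhang follows from two facts. Any two nodes separate at most linearly between aggregations, and the average iterate feels this separation only through the remainders $R_i$. The resulting proof is elementary, gives a smaller error term, and holds under consistent assumptions.

\begin{thebibliography}{99}
\bibitem{lin} S. Lin, G. Yang and J. Zhang, ``Real-time edge intelligence in the making: A collaborative learning framework via federated meta-learning,'' arXiv:2001.03229, 2020.
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{maml} C. Finn, P. Abbeel and S. Levine, ``Model-agnostic meta-learning for fast adaptation of deep networks,'' in \emph{ICML}, 2017.
\bibitem{wang} S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He and K. Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, 2019, arXiv:1804.05271.
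\bibitem{finn} C. Finn, A. Rajeswaran, S. Kakade and S. Levine, ``Online meta-learning,'' in \emph{ICML}, 2019, arXiv:1902.08438.
\bibitem{fallah20} A. Fallah, A. Mokhtari and A. Ozdaglar, ``Personalized federated learning: A meta-learning approach,'' arXiv:2002.07948, 2020.
\bibitem{fallah21} A. Fallah, A. Mokhtari and A. Ozdaglar, ``Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks,'' in \emph{NeurIPS}, 2021, arXiv:2102.03832.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
\bibitem{wood1} B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro, ``Is local SGD better than minibatch SGD?'' in \emph{ICML}, 2020, arXiv:2002.07839.
\bibitem{wood2} B. Woodworth, K. K. Patel and N. Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{NeurIPS}, 2020, arXiv:2006.04735.
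\bibitem{hardt} M. Hardt, B. Recht and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{sad} A. Sadchikov, S. Chezhegov, A. Beznosikov and A. Gasnikov, ``Local SGD for near-quadratic problems: Improving convergence under unconstrained noise conditions,'' arXiv:2409.10478, 2024.
\bibitem{patel} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731, 2026.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:split}}
Let $\bx_s=\bx+s\bu$, $0\leq s\leq1$, be a segment in $\Omega$. Write $A=A_i(\bx_s)$, $\bv=\nabla L_i(\bp_i(\bx_s))$ and $M=\nabla^2L_i(\bp_i(\bx_s))$. As functions of $s$, the vector $\bv$ is continuously differentiable with $\dot{\bv}=MA\bu$, and the matrix $A$ is $\alpha\rho\|\bu\|$-Lipschitz. So $R_i(\bx_s)=A\bv-m\bx_s$ is Lipschitz in $s$, and for almost every $s$,
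\[
\frac{d}{ds}R_i(\bx_s)=(AMA-mI)\bu+\dot A\bv.
\]
By \eqref{A}, the eigenvalues of the symmetric matrix $AMA$ lie in $[\mu(1-\alpha H)^2,H(1-\alpha\mu)^2]$. This interval has midpoint $m$ and radius $r-\alpha\rho B$. The first term therefore has norm at most $(r-\alpha\rho B)\|\bu\|$, and the second has norm at most $\alpha\rho B\|\bu\|$. Integrating over $s$ shows that $R_i$ is $r$-Lipschitz.

It follows that $\langle\nabla G(\bx_s)-\nabla G(\bx),\bu\rangle$ lies between $(m-r)s\|\bu\|^2$ and $(m+r)s\|\bu\|^2$. Integrating over $s$ gives \eqref{quad}.\hfill$\square$

\section{Proof of Lemma \ref{lem:pair}}
Evaluate $A_i,A_j,\bp_i,\bp_j$ at $\bt\in\Omega$. By \eqref{grad},
\begin{align*}
\nabla G_i(\bt)-\nabla G_j(\bt)={}&(A_i-A_j)\nabla L_i(\bp_i)\\
&+A_j[\nabla L_i(\bp_i)-\nabla L_j(\bp_i)]\\
&+A_j[\nabla L_j(\bp_i)-\nabla L_j(\bp_j)].
\end{align*}
Here $\|A_j\|\leq1$, and $\|\bp_i-\bp_j\|\leq\alpha(\delta_i+\delta_j)$ by Assumption 4. By Assumptions 2 and 4, the three terms have norms at most $\alpha B(\sigma_i+\sigma_j)$, $\delta_i+\delta_j$ and $\alpha H(\delta_i+\delta_j)$. These add up to $\gamma_i+\gamma_j$.\hfill$\square$

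\section{Proof of Theorem \ref{thm}}
Write $t=nT_0+k$ with $0\leq k<T_0$. Note that $\bt^t\in\Omega$, since $\Omega$ is convex.

By Lemma~\ref{lem:split}, the local update
\[
\bt\mapsto\bt-\beta\nabla G_i(\bt)=(1-\beta m)\bt-\beta R_i(\bt)
\]
is Lipschitz on $\Omega$ with constant
\begin{equation}\label{nonexp}
|1-\beta m|+\beta r=\max\{1-\beta\mu',\,\beta H'-1\}\leq1.
\end{equation}
By \eqref{pair}, the updates of nodes $i$ and $j$ at a common point differ by at most $\beta(\gamma_i+\gamma_j)$. So one local update increases the distance between these nodes by at most that amount. They agree at time $nT_0$, and hence $\|\bt_i^t-\bt_j^t\|\leq k\beta(\gamma_i+\gamma_j)$. The linear parts cancel in $\bg^t-\nabla G(\bt^t)$, so
\begin{align}
\|\bg^t-\nabla G(\bt^t)\|&=\Big\|\sum_i\omega_i[R_i(\bt_i^t)-R_i(\bt^t)]\Big\|\nonumber\\
&\leq r\sum_{i,j}\omega_i\omega_j\|\bt_i^t-\bt_j^t\|\leq2r\beta\gamma k,\label{err}
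\end{align}
where we used $\bt_i^t-\bt^t=\sum_j\omega_j(\bt_i^t-\bt_j^t)$.

Now put $\Delta_t=G(\bt^t)-G(\bt^\star)$, $\ba=\nabla G(\bt^t)$, $\bg=\bg^t$ and $c=\beta H'/2\in(0,1)$. By \eqref{avg} and the upper bound in \eqref{quad},
\begin{align*}
\Delta_{t+1}-\Delta_t&\leq-\beta\langle\ba,\bg\rangle+\beta c\|\bg\|^2\\
&=-\beta(1-c)\|\ba\|^2+\beta\langle\bg-\ba,\,c\bg-(1-c)\ba\rangle.
\end{align*}
The lower bound in \eqref{quad}, with $\bu=\bt^\star-\bt^t$, gives
\[
\Delta_t\leq-\langle\ba,\bu\rangle-\tfrac{\mu'}2\|\bu\|^2\leq\|\ba\|^2/(2\mu').
\]
Also, $\|c\bg-(1-c)\ba\|\leq B'$ by \eqref{B}. Together with \eqref{err}, these bounds yield
\[
\Delta_{t+1}\leq\xi\Delta_t+2r\beta^2\gamma B'k.
\]
Since $0\leq(1-\beta\mu')^2\leq\xi<1$, applying this for $k=0,\dots,T_0-1$ gives
\[
\Delta_{(n+1)T_0}\leq\xi^{T_0}\Delta_{nT_0}+2r\beta^2\gamma B'\binom{T_0}{2}.
\]
Iterate over the $N$ rounds, and use $\sum_{n\geq0}\xi^{nT_0}=1/(1-\xi^{T_0})$ and $2r=H'-\mu'$.\hfill$\square$

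\section{Proof of Corollary \ref{cor}}
Let $\gamma_i$ be the right side of \eqref{old}. Then \eqref{pair} holds, by Lemma~\ref{lem:pair} if $C\geq1$ and by the triangle inequality if \eqref{old} holds. Since $\alpha'=\beta\gamma$,
\[
h(T_0)=\frac{\gamma}{H'}\sum_{k=2}^{T_0}\binom{T_0}{k}(\beta H')^k\geq\beta^2H'\gamma\binom{T_0}{2}.
\]
Now apply Theorem~\ref{thm}.\hfill$\square$

\section{Proof of Proposition \ref{prop}}
Let $D=4b/\mu$ be the radius of $\Omega$. We have $\nabla L_i(\bp_i(\bt))=(I-\alpha\bar M)\nabla L_i(\bt)$, where $\bar M$ is the mean of $\nabla^2L_i$ on the segment from $\bt$ to $\bp_i(\bt)$. Hence
\[
\|\nabla L_i(\bp_i(\bt))\|\leq\|\nabla L_i(\bt)\|\leq b+H\|\bt-\bt^0\|,
\]
which is at most $B$ on $\Omega$.

The proof of Lemma~\ref{lem:split} needs only this bound and the convexity of $\Omega$, and not that $\Omega$ contains the iterates. By \eqref{nonexp} and $\beta m\leq1$, each local update is therefore $(1-\beta\mu')$-Lipschitz on $\Omega$. It moves the center $\bt^0$ by at most $\beta b\leq\beta\mu'D$, because $\mu'\geq\mu/2$. So it maps $\Omega$ into itself. Aggregation also preserves $\Omega$, and all iterates lie there.

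Finally, let $\bt\notin\Omega$. By \eqref{A}, $p_i\triangleq\|\bp_i(\bt)-\bp_i(\bt^0)\|\geq\frac12\|\bt-\bt^0\|>2b/\mu$. Strong convexity of $L_i$ gives $G_i(\bt)-G_i(\bt^0)\geq-bp_i+\frac\mu2p_i^2>0$ for every $i$. Thus $G$ attains its global minimum, and does so only in the compact set $\Omega$.\hfill$\square$

\end{document}
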